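# THE BAYES RISK OF THE MULTI-ARMED BANDIT PROBLEM WITH A LIMITED NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

Lai (1987) showed that the minimal Bayes risk of the $k$-armed bandit problem with horizon $N$ is asymptotic to $p(\log N)^2$. We determine what becomes of this result when the observations must be taken in at most $M$ stages of adaptively chosen sizes. We assume fixed $k$, an exponential family with variance bounded away from $0$ and $\infty$, and a positive continuous prior density satisfying a tail bound. The minimal Bayes risk is then asymptotic to $p(\log N)^2+\Gamma_MN^{1/M}$, uniformly in $2\le M\le\log N$, with explicit constants $\Gamma_M$. If $M^{-1}\log N-\log\log N-\log\log\log N\to x$, staging multiplies Lai's risk by $1+\gamma e^x$ in the limit, where $\gamma\approx7.24$ does not depend on the family, the prior or $k$.

**1. Introduction and summary.** Suppose that $N$ observations are to be drawn from $k\ge2$ populations in a one-parameter exponential family, with unknown means $\mu=(\mu_1,\dots,\mu_k)$. Write $\Delta_j=\max_i\mu_i-\mu_j$, and let $T_j$ be the number of observations that a rule $\varphi$ draws from population $j$. The regret of $\varphi$, and its Bayes risk under a prior density $h$, are

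$$R_N(\mu)=\sum_j\Delta_jE_\mu T_j,\qquad B(\varphi)=\int R_N(\mu)h(\mu)\,d\mu .\tag{1.1}$$

Lai (1987) proved that $\inf_\varphi B(\varphi)\sim p(\log N)^2$, where $p$ measures the prior density of a tie for first place, and that a rule based on upper confidence bounds attains this value. See Kaufmann (2018) and Ren and Zhang (2024) for later work on his bound and his rule.

That rule consults the data after every observation. In the clinical trials that motivate the problem, responses usually arrive in groups. An *$M$-stage rule* chooses, at the start of stage $t=1,\dots,M$, integers $n_{t,1},\dots,n_{t,k}\ge0$ as functions of the data from earlier stages, and then draws $n_{t,j}$ observations from population $j$. The total must be $N$. Let $B_{N,M}$ be the infimum of $B(\varphi)$ over such rules. Randomization would not lower it, and $B_{N,N}$ is the quantity studied by Lai.

Under assumptions (2.1) and (2.2) below, we prove that

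$$B_{N,M}\sim p(\log N)^2+\Gamma_MN^{1/M}\qquad\text{uniformly in }2\le M\le\log N.\tag{1.2}$$

The constant $\Gamma_M$ is given by (2.8), and $\Gamma_M\sim\gamma pM$ as $M\to\infty$. It follows that Lai's risk is asymptotically attainable with $M$ stages if and only if

$$M^{-1}\log N-\log\log N-\log\log\log N\to-\infty .$$

For two populations and $M=2$, the $N^{1/2}$ law is classical; see Colton (1963), Canner (1970), Cheng, Su and Berry (2003) and Stallard et al. (2017). Bayes rules with more stages were studied for Bernoulli responses by Witmer (1986), Cheng (1996) and Hardwick and Stout (2002).

The frequentist theory gives orders of magnitude. Perchet et al. (2016) and Gao et al. (2019) showed that order $\log\log N$ stages suffice for the minimax rate, up to logarithmic factors. For adaptive stage sizes, Gao et al. proved a lower bound of order $M^{-2}N^{1/M}$ on the worst case of the regret times the smallest gap. Hence order $\log N/\log\log N$ stages are needed to keep that quantity logarithmic. Being a worst-case bound, it does not apply to a fixed prior. For bounded rewards, the upper bound of Esfandiari et al. (2021) integrates to a Bayes risk $O(N^{1/M}(\log N)^2)$. We know of no earlier determination of the constant in (1.2) for $M\ge3$, or of the order of $B_{N,M}$ for growing $M$.

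The idea behind (1.2) is as follows. A change of measure expresses the Bayes risk as an expectation under exact ties. When two populations tie, the stages must raise the information about their difference from order $1$ to order $N$, and so by a factor of about $N^{1/M}$ each. The cost of a stage is its growth factor times a function $\xi$ of the current standardized difference. Balancing these costs gives the second term. This term comes from gaps comparable to the current standard error, whereas Lai's term is spread over gaps of all magnitudes. For this reason the two terms add.

Section 2 gives the assumptions and constants. Section 3 constructs the rules, Section 4 proves the lower bound, and Section 5 draws some consequences.

**2. The model and a family of normal constants.** The densities are $e^{\theta y-\psi(\theta)}$ with $\theta\in(\theta_-,\theta_+)$. As in Lai (1987), we assume that for some $r>0$,

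$$\psi''\text{ is bounded away from }0\text{ and }\infty\text{ on }(\theta_--r,\theta_++r).\tag{2.1}$$

We index the family by its mean $x$, which ranges over an open interval $A$, and write $V(x)$ for the variance. This covers normal populations with $A=\mathbb R$, and Bernoulli populations with $A$ bounded away from $0$ and $1$. On the prior we assume that

$$h\text{ is positive and continuous on }A^k,\qquad h(\mu)\le C\prod_j(1+|\mu_j|)^{-3}.\tag{2.2}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

By (2.1), the centered observations have a uniformly bounded exponential moment. Hence their third absolute moments are bounded and $V$ is Lipschitz. We extend $V$ continuously to $\mathbb R$ by constants. Chernoff's bound for a sample mean gives

$$P_x\{|\bar Y_n-x|\ge u\}\le2\exp\Big(-nu^2\max\Big\{c,\frac{1-Cu}{2V(x)}\Big\}\Big),\qquad0<u\le1.\tag{2.3}$$

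The Kullback–Leibler number satisfies

$$I(x,y)=\int_x^y\frac{u-x}{V(u)}\,du=\frac{(y-x)^2}{2V(x)}\{1+O(|y-x|)\},\qquad I(x,y)\ge c(y-x)^2.\tag{2.4}$$

We also use the $L^1$ Berry–Esseen theorem. A sum of independent centered variables with total variance $1$ can be coupled to a standard normal variable so that the mean absolute difference is at most $C$ times the sum of the third absolute moments [Chen, Goldstein and Shao (2011), Chapter 4].

For a pair $i<j$, write $h(x',x,y)$ for the density at $\mu_i=x'$, $\mu_j=x$, where $y$ is the vector of remaining means. Conditions on $y$ are void if $k=2$. Define

$$g_j=\int\Delta_jh\,d\mu,\qquad p_{ij}=\iint_{x>\max y}V(x)h(x,x,y)\,dx\,dy,\qquad p=\sum_{i<j}p_{ij}.\tag{2.5}$$

These numbers are finite and positive, and $p$ is Lai's constant written in terms of means. By (2.2), each difference $\mu_i-\mu_j$ has a bounded density. So does each pair $(\mu_i-\mu_j,\mu_i-\mu_l)$ with distinct indices.

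Let $Z$ be standard normal with density $\phi$, and put

$$\omega(z)=\int_0^\infty ue^{-uz-u^2/2}du=\frac{E(Z-z)^+}{\phi(z)},\qquad\xi(z)=\big\{\omega(z)^{1/2}+\omega(-z)^{1/2}\big\}^2.\tag{2.6}$$

Let $\pi(z)=\{\omega(z)/\xi(z)\}^{1/2}$, so that $\pi(z)+\pi(-z)=1$. Note that $E\omega(|Z|)=\frac12$. Define

$$\gamma_m=\{E\xi(Z)^{1/m}\}^m\ \ (m\ge2),\qquad\gamma=e^{E\log\xi(Z)},\qquad\alpha_m=\tfrac12\gamma_2\cdots\gamma_m,\quad\alpha_1=\tfrac12,\tag{2.7}$$

$$\Gamma_M=\min_{x_1,\dots,x_k>0}\Big\{\sum_jg_jx_j+(M-1)\sum_{i<j}p_{ij}\big[\alpha_{M-1}(x_i^{-1}+x_j^{-1})\big]^{1/(M-1)}\Big\}.\tag{2.8}$$

LEMMA 1. (i) *The function $\xi$ is even and nondecreasing in $|z|$, with $\xi(0)=4$. Also $\phi(z)\xi(z)\asymp1+|z|$ and $|(\log\omega)'(z)|\le C(1+|z|)$.*

(ii) *For $a,b>0$,*
$$a\omega(z)+b\omega(-z)\ge\xi(z)/(a^{-1}+b^{-1}),$$
*with equality when $a\pi(z)=b\pi(-z)$.*

(iii) *The $\gamma_m$ are finite and decrease to $\gamma$, and $\Gamma_M\sim\gamma pM$ as $M\to\infty$.*

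PROOF. As a Laplace transform, $\omega$ is log-convex. So $\xi^{1/2}$ is convex and even, which gives the monotonicity. The rest of (i) follows from the usual normal tail estimates. Part (ii) is the Cauchy–Schwarz inequality.

By (i), $E\xi(Z)^{1/2}<\infty$, so the power means $\gamma_m$ decrease to the geometric mean $\gamma$. Thus $\alpha_m^{1/m}\to\gamma$. Taking all $x_j=1$ gives $\Gamma_M\le(1+o(1))\gamma pM$. A minimizer therefore has $x_j\le CM$. Then $(x_i^{-1}+x_j^{-1})^{1/(M-1)}\ge1-o(1)$, which gives the reverse inequality. □

In the rest of the paper,

$$\rho=N^{1/M},\qquad K=\log\rho,\qquad\text{so that }\log N=MK.$$

**3. A class of asymptotically optimal multistage rules.** Suppose that $M\ge2$ and $\rho\ge\log N$. Fix $0<\varepsilon<1$, an integer $L\ge2$ and positive numbers $x_1,\dots,x_k$. For each pair $i<j$ choose numbers $\lambda_t=\lambda_t^{ij}$ with

$$\lambda_1=\rho/(x_i^{-1}+x_j^{-1}),\qquad\lambda_M=N,\qquad c\rho^t\le\lambda_t\le C\rho^t.\tag{3.1}$$

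Constants in this section may depend on these choices, but not on $N$, $M$, $t$ or $\mu$. Put

$$\ell_t=\log(N/\rho^t)+K^4,\qquad\beta_t=1/\min(M-t,L).$$

For large $N$ we have $K^4\le\ell_t\le2\rho$.

The rule begins with $n_{1,j}=\lceil x_j\rho\rceil$. Let $\hat\mu_{t,j}$ be the mean of the observations drawn from population $j$ *in stage $t$ alone*. After stage $t\le M-1$, proceed as follows.

(a) If $t\ge2$, give each population just sampled the interval
$$\hat\mu_{t,j}\pm(1+\varepsilon)\{2V(\hat\mu_{t,j})\ell_t/n_{t,j}\}^{1/2}.$$
Discard permanently any population whose interval lies wholly to the left of another.

(b) The *leader* is the survivor with the largest $\hat\mu_{t,j}$, with ties broken by label. Let $\hat d_j$ be the amount by which $\hat\mu_{t,j}$ falls short of the leader's mean. Let $\delta_t=K^2(\min_jn_{t,j})^{-1/2}$, the minimum being over survivors. A survivor is a *contender* if $\hat d_j\le\delta_t$, and a *laggard* otherwise.

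(c) If $t=M-1$, give all remaining observations to the leader. Otherwise each laggard receives
$$n_{t+1,j}=\Big\lceil\max\big\{2(1+2\varepsilon)^2V(\hat\mu_{t,j})\ell_{t+1}/\hat d_j^{\,2},\ K\ell_{t+1},\ \rho^{t-2}\big\}\Big\rceil,\tag{3.2}$$
and each contender that is not in a duel receives $\lceil\rho^{t+1}\rceil$.

(d) A *duel* starts if, after stage 1, there are exactly two contenders $i<j$ and all other populations have $\hat d_l>\rho^{-1/4}$. It lasts as long as both survive as contenders. Starting from $G_1=1$, define
$$v_t=\frac{G_t}{\lambda_t},\qquad z_t=\frac{\hat\mu_{t,i}-\hat\mu_{t,j}}{\{V(\hat\mu_{t,j})v_t\}^{1/2}},\qquad G_{t+1}=\{G_t\xi(\bar z_t)\}^{1-\beta_t},\tag{3.3}$$
where $\bar z$ is $z$ truncated to $[-\kappa,\kappa]$ and $\kappa=5(\log K)^{1/2}$. For $t\le M-2$ the two populations receive
$$n_{t+1,i}=\lceil\{v_{t+1}\pi(\bar z_t)\}^{-1}\rceil,\qquad n_{t+1,j}=\lceil\{v_{t+1}\pi(-\bar z_t)\}^{-1}\rceil.\tag{3.4}$$

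The level $\log(N/\rho^t)$ in (a) is adapted from Lai's confidence bounds. The split (3.4) is square-root allocation with unequal sampling costs, as in Hayre (1979). The factor $G_t$ lets a duel fall behind the schedule $\lambda_t$ when sampling is expensive, and then catch up gradually.

Since $\beta_t\ge1/L$, we have $1\le G_t\le\xi(\kappa)^L\le K^C$. Thus the sample sizes of contenders in stage $t<M$ lie between $K^{-C}\rho^t$ and $K^C\rho^t$. The first entry in (3.2) is at most $C\rho K^{-4}\min_jn_{t,j}$. By induction, every sample taken in a stage $2\le t\le M-1$ satisfies

$$\max(K\ell_t,\rho^{t-3})\le n_{t,j}\le K^C\rho^t.\tag{3.5}$$

In particular the first $M-1$ stages use $o(N)$ observations, so the rule is well defined for large $N$.

Let $Z_1,Z_2,\dots$ be independent standard normal variables, and set $G_1^*=1$ and $G_{t+1}^*=\{G_t^*\xi(Z_t)\}^{1-\beta_t}$. Define

$$e_t=E\{G_t^*\xi(Z_t)\}^{\beta_t}\quad(1\le t\le M-2),\qquad e_{M-1}=\tfrac12EG_{M-1}^*.$$

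LEMMA 2. *We have $e_t\le\gamma_L$ for $t\le M-L$, and $e_t\le C$ for all $t$. If $L=M$, then $e_1\cdots e_{M-1}=\alpha_{M-1}$.*

PROOF. For $t\le M-L$ we have $e_t=\prod_{u\le t}E\xi(Z)^{\nu_u}$, where $\nu_u=L^{-1}(1-L^{-1})^{t-u}$. These exponents are at most $1/L$ and sum to at most 1. Jensen's inequality gives $e_t\le\gamma_L$.

For $t>M-L$ we have $\beta_t(1-\beta_{t-1})=\beta_{t-1}$. So, with $e_0=1$, we get $e_t=e_{t-1}E\xi(Z)^{1/(M-t)}$ if $t\le M-2$, and $e_{M-1}=e_{M-2}/2$. The other assertions follow. □

THEOREM 1. *Assume* (2.1), (2.2) *and* (3.1). *As $N\to\infty$ with $M\ge2$ and $\rho\ge\log N$, the rule* (a)–(d) *satisfies*

$$B(\varphi)\le(1+2\varepsilon)^2p(\log N)^2+\rho\sum_jg_jx_j+\sum_{i<j}p_{ij}\sum_{t=1}^{M-1}e_t\frac{\lambda^{ij}_{t+1}}{\lambda^{ij}_t}+o\big((\log N)^2+M\rho\big).$$

PROOF. We may assume that the means are distinct. Stage 1 contributes $\rho\sum g_jx_j+O(1)$. Let $\Omega$ be the event that $|\hat\mu_{t,j}-\mu_j|\le Kn_{t,j}^{-1/2}$ for every sample taken before stage $M$. By (2.3), $P_\mu(\Omega^c)\le2kMe^{-cK^2}$. Since $M\le\rho$, this is eventually smaller than any fixed negative power of $\rho$.

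*Step 1: the regret on $\Omega^c$.* By (3.5), $\ell_t/n_{t,j}\le1/K$ for $t\ge2$. Since $V$ is Lipschitz, an interval in (a) covers $\mu_j$ whenever
$$|\hat\mu_{t,j}-\mu_j|\le(1+\varepsilon/2)\{2V(\mu_j)\ell_t/n_{t,j}\}^{1/2}.$$
By (2.3), it therefore misses with conditional probability at most $2e^{-\ell_t}$.

Fix an inferior population $j$. Let $\Delta=\min(\Delta_j,1)$, and let $u$ be the least integer with $\rho^{u-6}\Delta^2\ge1$. Up to stage $u$, population $j$ receives at most $\min(N,K^C\rho^7\Delta^{-2})$ observations. It can be sampled later only if $u<M$ and one of the following occurs.

- The best population is discarded by stage $u$. Then some interval has missed, which has probability at most $Ce^{-K^4}\rho^u/N$.
- Both $j$ and the best population are sampled in stage $u$, and $j$ survives. Their sample sizes are at least $\rho^3\Delta^{-2}$ and their radii are $O(\Delta/\rho)$. So one of the two estimates errs by at least $\Delta/3$, which has probability at most $4e^{-c\rho^3}\le1/N$.

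Hence
$$E_\mu(\Delta_jT_j;\Omega^c)\le\Delta_j+\rho^{-1}\Delta_j\min(N,\Delta^{-2}).$$
The prior integral of this bound is $O(1+\rho^{-1}\log N)=O(1)$.

*Step 2: laggards on $\Omega$.* On $\Omega$ all intervals cover, so the best population survives. Every survivor has $|\hat d_j-\Delta_j|\le2\delta_t/K$. Thus the best population is a contender, contenders have $\Delta_j\le2\delta_t$, and laggards have $\hat d_j=(1+O(1/K))\Delta_j$.

We show by induction on $t\le M-2$ that a laggard $j$ after stage $t$ is discarded after stage $t+1$. By (3.2), its next interval ends at or below
$$\mu_j+(1+o(1))\frac{1+\varepsilon}{1+2\varepsilon}\,\Delta_j.$$
It therefore suffices to show that the next radius of the best population is $o(\Delta_j)$.

If $t\ge2$, the induction hypothesis shows that all survivors were sampled in stage $t$ as contenders. There are at least two survivors, and the smaller sample in a duel has size at most $2\lambda_t+1$. So $\min_ln_{t,l}\le C\rho^t$, and this also holds for $t=1$. Hence $\Delta_j\ge cK^2\rho^{-t/2}$.

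If stage $t+1$ has no duel, the radius of the best population is $O(\rho^{-t/2})$. A duel and a laggard can coexist only when $t=1$. In that case $\hat d_j>\rho^{-1/4}$, while the radius is at most $K^C\rho^{-1/2}$. This completes the induction.

It follows that on $\Omega$,

$$2\delta_t\le\bar\delta_t:=K^C\rho^{-t/2}\qquad(1\le t\le M-1),\tag{3.6}$$

and each population is sampled as a laggard at most once. If this happens in stage $t+1$, then $\Delta_j\ge\rho^{-t/2}\ge N^{-1/2}$, so $\ell_{t+1}\le\log(N\Delta_j^2)+K^4$. The third entry in (3.2) is not the largest: this is clear for $t=1$, and for $t\ge2$ it follows from $\Delta_j\le\bar\delta_{t-1}$. So the regret of this sample is at most

$$(2+o(1))(1+2\varepsilon)^2V(\mu_j)\frac{\log(N\Delta_j^2)+K^4}{\Delta_j}1\{\Delta_j\ge N^{-1/2}\}+\Delta_j(K\ell_2+1).$$

The $V(\mu_j)$-weighted densities of the $\Delta_j$ on $(0,\infty)$ are bounded, and their sum tends to $2p$ at $0$. Also
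$$\int_{N^{-1/2}}^1u^{-1}\log(Nu^2)\,du=\tfrac14(\log N)^2.$$
So laggards contribute at most $(1+o(1))(1+2\varepsilon)^2p(\log N)^2+K^C\log N$. The last term is $MK^{C+1}=o(M\rho)$.

*Step 3: three close populations.* By (3.5) and (3.6), the regret on $\Omega$ of a contender $j$ in stage $t+1\le M$ is at most $K^C\rho^{t+1}\bar\delta_t1\{0<\Delta_j\le\bar\delta_t\}$. Consider the set where the three largest means lie within $2\rho^{-1/4}$ of one another. The part of this set where the indicator equals 1 has prior probability at most $C\bar\delta_t\rho^{-1/4}$. So contenders contribute at most $MK^C\rho^{3/4}=o(M\rho)$ there.

Outside this set, the only inferior contender on $\Omega$ is the second best population. It is sampled as a contender only during a duel with the best, or in stage $M$ if $z_{M-1}$ has the wrong sign.

*Step 4: duels.* Let $i<j$ be the two best populations, and write $\mu_j=x$ and $\mu_i=x+d$. Attach an independent infinite sample to each population and stage. Run (3.3) and (3.4) on these samples for all $t$, whether or not the duel is in force. For $t\le M-2$, the regret that remains to be counted in stage $t+1$ is at most

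$$(d^-n_{t+1,i}+d^+n_{t+1,j})\,1\{|d|\le\bar\delta_t,\ |z_t|\le CK^2\}.\tag{3.7}$$

In stage $M$ it is at most $N|d|\,1\{|d|\le\bar\delta_{M-1},\ dz_{M-1}\le0\}$.

Fix $t\le M-1$ and $|d|\le\bar\delta_t$. For $u\le t$, apply the $L^1$ Berry–Esseen theorem conditionally on the earlier stages. It couples $z_u-d\{V(x)v_u\}^{-1/2}$ to a standard normal $Z_u$, independent of the past, with mean error at most $K^C\rho^{-1/2}$. The errors from rounding, and from replacing $V(\hat\mu_{u,j})$ and $V(x+d)$ by $V(x)$, are of this order too. For $u<t$, so is the shift $d\{V(x)v_u\}^{-1/2}$.

Let $G$ be obtained from $Z_1,\dots,Z_{t-1}$ as $G_t$ is from $z_1,\dots,z_{t-1}$, and put
$$s^2=V(x)G/\lambda_t,\qquad z=Z_t+d/s.$$
The law of $(G,Z_t)$ does not depend on $d$, and $G\le G_t^*$ by Lemma 1(i). The recursion for $\log G_u$ contracts by the factor $1-1/L$, and $\log\xi(\bar z)$ and $\log\pi(\bar z)$ are $K^C$-Lipschitz. Therefore

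$$E\{|\log G_t-\log G|+|z_t-z|\}\le K^C\rho^{-1/2}.$$

The quantity in braces exceeds $\rho^{-1/4}$ with probability at most $K^C\rho^{-1/4}$. After integration over $d$, that event contributes at most $K^C\rho^{3/4}$. Outside it, we may replace $(G_t,z_t)$ by $(G,z)$ in (3.7), at the price of a factor $1+o(1)$ and a larger $C$.

For any function $f\ge0$ and fixed $s$,
$$\int d^{\mp}Ef(Z+d/s)\,dd=s^2\int f(z)\phi(z)\omega(\pm z)\,dz.$$
So for $t\le M-2$, given $G$, the expectation of (3.7) after the replacement has integral over $d$ at most $1+o(1)$ times

$$V(x)\frac{\lambda_{t+1}}{\lambda_t}G^{\beta_t}\int_{|z|\le CK^2}\xi(\bar z)^{\beta_t-1}\Big\{\frac{\omega(z)}{\pi(\bar z)}+\frac{\omega(-z)}{\pi(-\bar z)}\Big\}\phi(z)\,dz.\tag{3.8}$$

For $|z|\le\kappa$ the expression in braces equals $\xi(z)$, so this part of the integral is at most $E\xi(Z)^{\beta_t}$. For $z>\kappa$, use that $\phi\omega$ is decreasing and $\pi(-\kappa)\ge\frac12$. The braces times $\phi(z)$ are then at most $\phi(\kappa)\xi(\kappa)+2(1+z)$. The case $z<-\kappa$ is symmetric. As $\beta_t\le\frac12$, the part with $|z|>\kappa$ is $O(K^4\xi(\kappa)^{-1/2})=o(1)$. Thus (3.8) has expectation at most $(1+o(1))V(x)e_t\lambda_{t+1}/\lambda_t$.

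For stage $M$ the corresponding integral is
$$N\int|d|\,P\{Z+|d|/s\le\rho^{-1/4}\}\,dd=(1+o(1))Ns^2/2,$$
which gives the same bound with $t=M-1$.

Finally, bound $h(x+d,x,y)$ by its supremum over $|d|\le\bar\delta_1$, and integrate over $x>\max y$. By (2.2) and dominated convergence, the integral of $V(x)$ times this supremum tends to $p_{ij}$. Summing over stages and pairs completes the proof. □

We can now state the main result.

THEOREM 2. *Assume* (2.1) *and* (2.2). *As $N\to\infty$, uniformly in $2\le M\le\log N$,*

(i) $B_{N,M}\le(1+o(1))\{p(\log N)^2+\Gamma_MN^{1/M}\}$;

(ii) $B_{N,M}\ge(1-o(1))\{p(\log N)^2+\Gamma_MN^{1/M}\}$.

*Uniformly in $M>\log N$, $B_{N,M}\sim p(\log N)^2$.*

EXAMPLE. Suppose that the prior is exchangeable, so that all $g_j$ have a common value $g$. The function in (2.8) is symmetric and convex in $(\log x_j)$, so the $x_j$ may be taken equal. This gives
$$\Gamma_M=M(2kg\,\alpha_{M-1}p^{M-1})^{1/M}.$$
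For two normal populations of variance 1 with independent $N(0,\tau^2)$ priors, $p=\phi(0)/(\tau\sqrt2)$ and $\Gamma_M=Mp(8\tau^2\alpha_{M-1})^{1/M}$.

PROOF OF THEOREM 2(i). It suffices to treat subsequences of the following three kinds.

If $M$ is constant, take $L=M$ and let $(x_j)$ attain (2.8). For each pair choose the $\lambda_t$ so that the terms $e_t\lambda_{t+1}/\lambda_t$ are equal. Then (3.1) holds. By Lemma 2, the sum of these terms is $(M-1)\rho[\alpha_{M-1}(x_i^{-1}+x_j^{-1})]^{1/(M-1)}$, and Theorem 1 gives the result.

If $M\to\infty$ and $\rho\ge\log N$, take $x_j=2$ and $\lambda_t=\rho^t$. Theorem 1 and Lemma 2 give
$$B_{N,M}\le(1+o(1))\{(1+2\varepsilon)^2p(\log N)^2+\gamma_LpM\rho\}.$$
Let $\varepsilon\to0$ and $L\to\infty$, and apply Lemma 1(iii).

If $\rho<\log N$, use only $M'=\lfloor\log N/\log\log N\rfloor\le M$ stages. The preceding case applies to $M'$, and $M'N^{1/M'}=o((\log N)^2)$. This also gives the upper bound for $M>\log N$. □

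**4. Lower bounds for multistage rules and the proof of Theorem 2(ii).** Let $D_t=\sum_j\Delta_jn_{t,j}$ and $D=\sum_tD_t$. Then $B(\varphi)=\mathbf ED$, where $\mathbf E$ averages over both prior and data. For any function $w=w(\mu)\ge0$,

$$B(\varphi)\ge\mathbf E\min(D,w)+\sum_{t=1}^M\mathbf E(D_t-w)^+.\tag{4.1}$$

We take $w$ slightly below the regret that Lai's argument forces on a fully sequential rule. Fix $0<\varepsilon<1$ and a compact interval $J\subset A$. Suppose that $\mu\in J^k$, that its two largest coordinates are $x$ and $x-d$, and that $N^{-(1-\varepsilon)/2}\le d\le1/\log N$. Put

$$n(\mu)=\frac{(1-\varepsilon)\log(Nd^2)}{I(x-d,x+\varepsilon d)},\qquad w(\mu)=d\,n(\mu).$$

Put $w=0$ elsewhere. Let $p(J)$ be defined as $p$ is, with the integrals restricted to $J^k$. By (2.4),

$$w\le\frac{C\log N}{d},\qquad\mathbf Ew\sim\frac{(1-\varepsilon)^2}{1+\varepsilon}\,p(J)(\log N)^2.\tag{4.2}$$

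The first lemma is the change of measure argument of Lai and Robbins (1985) and Lai (1987, Lemma 4), in the form needed for (4.1).

LEMMA 3. *For rules with any number of stages, if $B(\varphi)=O((\log N)^3)$, then $\mathbf E\min(D,w)\sim\mathbf Ew$.*

PROOF. Take $\mu$ with $w(\mu)>0$, and let $j$ be the second best population. Obtain $\mu'$ by raising $\mu_j$ to $x+\varepsilon d$, and write $n=n(\mu)\le N/2$.

The log likelihood ratio of $\mu$ to $\mu'$, based on at most $n$ observations from $j$, has mean at most $(1-\varepsilon)\log(Nd^2)$ and variance $O(\log N)$. Also $\log(Nd^2)\ge\varepsilon\log N$. By Kolmogorov's inequality, its maximum exceeds $(1-\varepsilon/2)\log(Nd^2)$ with probability $o(1)$, uniformly in $\mu$. Since $R_N(\mu')\ge\frac12\varepsilon dNP_{\mu'}\{T_j\le n\}$, we get

$$P_\mu\{T_j\le n\}\le o(1)+(Nd^2)^{1-\varepsilon/2}\,\frac{2R_N(\mu')}{\varepsilon dN}.$$

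After multiplication by $w$, the last term is at most $CN^{-\varepsilon^2/2}(\log N)R_N(\mu')$. Its prior integral tends to 0, because $\mu\mapsto\mu'$ has Jacobian $\varepsilon$ and $h$ is bounded above and below on compact sets. On $\{T_j>n\}$ we have $D\ge w$, and the lemma follows. □

The next lemma shows that the whole cost of staging is incurred in excess of $w$.

LEMMA 4. *Suppose that $2\le M\le\log N$, $M\rho\ge c(\log N)^2$ and $B(\varphi)=O(M\rho)$. Then*
$$\sum_{t=1}^M\mathbf E(D_t-w)^+\ge(1-o(1))\Gamma_M\rho.$$

PROOF. The hypotheses give $\rho\ge cK\log N$, so $K\to\infty$. The first-stage sizes are deterministic, and $\sum_jg_jn_{1,j}\le B(\varphi)$. Hence $n_{1,j}=O(M\rho)$ and $N':=N-\sum_jn_{1,j}\sim N$. Since $\{w>0\}$ has prior probability $o(1)$,

$$\mathbf E(D_1-w)^+\ge(1-o(1))\sum_jg_jn_{1,j}.\tag{4.3}$$

For the later stages, partition $A^k$ according to which pair $i<j$ has the two largest means. Fix this pair and the vector $y$ of other means. Now let $d=\mu_i-\mu_j$, and put $n_t'=\sum_{l\ne j}n_{t,l}$. By (4.2),

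$$(D_{t+1}-w)^+\ge F_t(d):=\big(n_{t+1}'d^-+n_{t+1,j}d^+-C|d|^{-1}\log N\big)^+.$$

*Step 1: an enlarged history.* Regard the observations from each population as read in order from an infinite sequence. Define

$$a_1=n_{1,i}+\lceil\rho^{1/2}\rceil,\qquad b_1=n_{1,j}+\lceil\rho^{1/2}\rceil,\qquad v_t=a_t^{-1}+b_t^{-1},$$

$$a_{t+1}=n_{t+1}'+\lceil K^4a_t+K^8/v_t\rceil,\qquad b_{t+1}=n_{t+1,j}+\lceil K^4b_t+K^8/v_t\rceil.\tag{4.4}$$

Let $\mathcal G_t$ be generated by the first $a_t$ observations from $i$, the first $b_t$ from $j$, and all observations from the other populations. Let $\mathcal G_0$ be trivial. By induction, $\mathcal G_t$ contains the rule's data after $t$ stages. So $a_{t+1}$, $b_{t+1}$ and $F_t(d)$ are $\mathcal G_t$-measurable. Moreover,

$$v_{t+1}\le2K^{-8}v_t,\qquad a_M+b_M\ge N'.\tag{4.5}$$

The added observations are not charged to the rule. They serve to make successive standardized differences nearly independent.

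*Step 2: change of measure to a tie.* Let $q_t(d)$ be the integral over $x$ of $h(x+d,x,y)$ times the likelihood of $(x+d,x)$ on $\mathcal G_t$. The integral is restricted to $x$ and $x+d$ in $A$ and above $\max y$. Write $E_x^0$ for expectation when $\mu_i=\mu_j=x$. With the same restriction, Fubini's theorem gives

$$\iint h(x+d,x,y)E_\mu F_t(d)\,dx\,dd=\int h(x,x,y)\,E_x^0\Big[\int F_t(d)\frac{q_t(d)}{q_t(0)}\,dd\Big]dx.\tag{4.6}$$

Indeed, both sides equal the integral of $\int F_tq_t\,dd$ with respect to the measure that dominates the data. This is the density ratio identity of Dickey (1971). Lerche (1986) uses a related device for Bayes sequential tests.

Now fix $x$ as well, and a number $S\ge1$. Until Step 5, constants and $o(1)$ terms may depend on $x$, $y$ and $S$, but are uniform in $t$. Let $\hat\mu_{t,i}$ and $\hat\mu_{t,j}$ now denote the means of the first $a_t$ and $b_t$ observations. Put
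$$s^2=V(x)v_t,\qquad z_t=(\hat\mu_{t,i}-\hat\mu_{t,j})/s.$$
Let $\Omega_t$ be the event that $|\hat\mu_{u,i}-x|\le Ka_u^{-1/2}$ and $|\hat\mu_{u,j}-x|\le Kb_u^{-1/2}$ for all $1\le u\le t$. On $\Omega_t$ we have $|z_t|\le CK$, and we claim that

$$q_t(su)/q_t(0)=(1+o(1))e^{uz_t-u^2/2}\qquad\text{uniformly in }|u|\le S.\tag{4.7}$$

To see this, suppose that $a_t\ge b_t$, the other case being symmetric. The likelihood is proportional to $\exp\{-a_tI(\hat\mu_{t,i},\mu_i)-b_tI(\hat\mu_{t,j},\mu_j)\}$. Integrate along the line $\mu_i-\mu_j=su$.

Where $|\mu_i-x|\le K^2a_t^{-1/2}$, the prior density is $(1+o(1))h(x,x,y)$. There, by (2.4), the exponent differs by $O(K^6\rho^{-1/4})$ from that of the normal model with variance $V(x)$. The rest of the line contributes $O(a_t^{-1/2}e^{-cK^4})$ in both models. The full normal integral is
$$\{V(x)/(a_t+b_t)\}^{1/2}\phi(0)^{-1}e^{-(u-z_t)^2/2}\ge ca_t^{-1/2}e^{-CK^2}.$$
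This proves (4.7).

Define
$$\omega_S(z)=\int_0^Su\min(S,e^{-uz-u^2/2})\,du.$$
This function is nonincreasing, its logarithm is $S$-Lipschitz, and $c/(1+z^2)\le\omega_S(z)\le S^3$.

In the inner integral of (4.6), put $d=su$ and keep only $K^{-2}\le|u|\le S$. Apply (4.7), truncate the exponential at $S$, and then drop the positive part. The term in $\log N$ contributes $O(\log N\log K)=o(\rho)$. The omitted range $|u|<K^{-2}$ changes $\omega_S(\pm z_t)$ by $O(K^{-4})$, a relative error of $o(1)$. So on $\Omega_t$,

$$\int F_t(d)\frac{q_t(d)}{q_t(0)}\,dd\ge(1-o(1))V(x)X_t^\circ-o(\rho),\tag{4.8}$$

where $X_t^\circ=v_t\{n_{t+1}'\omega_S(z_t)+n_{t+1,j}\omega_S(-z_t)\}$.

*Step 3: cumulative sample sizes.* Put $X_t=v_t\{a_{t+1}\omega_S(z_t)+b_{t+1}\omega_S(-z_t)\}$. By (4.4),
$$X_t-X_t^\circ\le S^3\{K^4v_t(a_t+b_t)+3K^8\}.$$
For $t=1$ the right side is $O(K^4M\rho^{1/2})=o(M\rho)$. For $t\ge2$, on $\Omega_{t-1}$ we have $\omega_S(\pm z_{t-1})\ge cK^{-2}$. With (4.5), this gives $v_t(a_t+b_t)\le CK^{-6}X_{t-1}$. Hence

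$$\sum_{t=1}^{M-1}X_t^\circ1_{\Omega_t}\ge(1-CK^{-2})\sum_{t=1}^{M-1}X_t1_{\Omega_t}-o(M\rho).\tag{4.9}$$

*Step 4: backward induction.* Define $\xi_S$ and $\gamma_{m,S}$ from $\omega_S$ as in (2.6) and (2.7), and let $\alpha_{m,S}=E\omega_S(|Z|)\,\gamma_{2,S}\cdots\gamma_{m,S}$. The Cauchy–Schwarz inequality and (4.5) give

$$X_t\ge\xi_S(z_t)v_t/v_{t+1},\qquad X_{M-1}\ge N'v_{M-1}\omega_S(|z_{M-1}|).\tag{4.10}$$

Condition on $\mathcal G_{t-1}$, on the event $\Omega_{t-1}$. Since $a_t\ge K^4a_{t-1}$ and $b_t\ge K^4b_{t-1}$, the old observations contribute $O(1/K)$ to $z_t$. (For $t=1$ there are none.) The new observations contribute a sum of independent centered variables with variance $1-O(K^{-4})$. So $z_t$ can be coupled to $Z$ with mean error $o(1)$. Also, by (2.3), $\Omega_t$ fails with conditional probability at most $4e^{-cK^2}=o(1/M)$.

The function $\xi_S^{1/m}$ is bounded above and below uniformly in $m$, and has Lipschitz constant $O(1/m)$. Consequently there is $\eta=o(1)$ such that, on $\Omega_{t-1}$ and for $2\le m\le M$,

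$$E_x^0[\xi_S(z_t)^{1/m}1_{\Omega_t}\mid\mathcal G_{t-1}]\ge\{(1-\eta)\gamma_{m,S}\}^{1/m},\tag{4.11}$$

and likewise $E_x^0[\omega_S(|z_t|)1_{\Omega_t}\mid\mathcal G_{t-1}]\ge(1-\eta)\alpha_{1,S}$.

We claim that on $\Omega_{t-1}$, with $m=M-t$,

$$E_x^0\Big[\sum_{u=t}^{M-1}X_u1_{\Omega_u}\Bigm|\mathcal G_{t-1}\Big]\ge m\{(1-\eta)^m\alpha_{m,S}N'v_t\}^{1/m}.\tag{4.12}$$

For $m=1$ this follows from (4.10). Assume it for $m-1$, and write $Q=(1-\eta)^{m-1}\alpha_{m-1,S}N'$. On $\Omega_t$, the conditional expectation of the sum given $\mathcal G_t$ is at least
$$\xi_S(z_t)v_t/v_{t+1}+(m-1)(Qv_{t+1})^{1/(m-1)}\ge m\{Qv_t\xi_S(z_t)\}^{1/m},$$
by the inequality of arithmetic and geometric means. Since $v_t$ is $\mathcal G_{t-1}$-measurable, (4.11) completes the induction.

*Step 5: integration.* Let $W_{ij}=(M-1)(\alpha_{M-1,S}Nv_1)^{1/(M-1)}$. This does not depend on $x$ or $y$. Since $v_1\ge c/(M\rho)$, we have $W_{ij}\ge cM\rho$. So (4.8), (4.9) and (4.12) give, for each fixed $x$ and $y$,

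$$\liminf_{N\to\infty}W_{ij}^{-1}\sum_{t=1}^{M-1}E_x^0\int F_t(d)\frac{q_t(d)}{q_t(0)}\,dd\ge V(x).$$

Apply (4.6) and Fatou's lemma, sum over pairs, and add (4.3). We obtain

$$\sum_{t=1}^M\mathbf E(D_t-w)^+\ge(1-o(1))\Big\{\sum_jg_jn_{1,j}+\sum_{i<j}p_{ij}W_{ij}\Big\}.$$

Put $x_j=(n_{1,j}+\lceil\rho^{1/2}\rceil)/\rho$. Up to $O(\rho^{1/2})$, the expression in braces is $\rho$ times the function minimized in (2.8), with $\alpha_{M-1,S}$ in place of $\alpha_{M-1}$.

As $S\to\infty$, $\omega_S\uparrow\omega$. The power means of $\xi_S(Z)$ and $\xi(Z)$ are continuous in the exponent on $[0,\frac12]$, so they converge uniformly there by Dini's theorem. Hence $(\alpha_{m,S}/\alpha_m)^{1/m}\to1$ uniformly in $m$, and the lemma follows. □

PROOF OF THEOREM 2(ii). Since $\Gamma_M\asymp M$, we need only consider rules with $B(\varphi)=O((\log N)^2+M\rho)$. Pass to a subsequence along which $M\rho/(\log N)^2$ converges in $[0,\infty]$.

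If the limit is $0$, use Lemma 3 in (4.1). If it is $\infty$, use Lemma 4. Otherwise both lemmas apply, and (4.1) adds their bounds. In view of (4.2), the result follows on letting $\varepsilon\to0$ and $J\uparrow A$. Lemma 3 alone gives the lower bound for $M>\log N$. □

**5. Some consequences and discussion.** Numerical quadrature gives $\gamma_2\approx9.56$ and $\gamma\approx7.24$. In the normal example with $\tau=1$, the minimal risks with two stages, three stages and no restriction are therefore asymptotically about $1.13N^{1/2}$, $2.85N^{1/3}$ and $0.282(\log N)^2$.

The transition to Lai's risk has the same form for every family, prior and $k$ that we have considered.

COROLLARY 1. *Assume* (2.1) *and* (2.2). *If $M=M_N\ge2$ and*
$$M^{-1}\log N-\log\log N-\log\log\log N\to x\in[-\infty,\infty],$$
*then $B_{N,M}/B_{N,N}\to1+\gamma e^x$.*

PROOF. For finite $x$ we have $M\to\infty$ and $M\rho/(\log N)^2=\rho/(K\log N)\to e^x$. Apply Theorem 2 and Lemma 1(iii). The infinite cases follow because $B_{N,M}$ is nonincreasing in $M$. □

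Thus $\lfloor\log N/\log\log N\rfloor$ stages are asymptotically as good as fully sequential sampling. With any fixed proportion fewer, the ratio of risks tends to infinity. When $M\to\infty$, the rules used in the proof of Theorem 2(i) do not involve the prior, a property they share with Lai's rule.

The Bayes bound also has a frequentist consequence.

COROLLARY 2. *Assume* (2.1), *and let $2\le M\le\log N$. Suppose that an $M$-stage rule satisfies*
$$R_N(\mu)\le Q\sum_{j:\Delta_j>0}(\Delta_j+\Delta_j^{-1})\qquad\text{for all }\mu\in A^k.$$
*Then $Q\ge c\{\log N+MN^{1/M}/\log N\}$ for large $N$, where $c>0$ depends only on the family and $k$.*

PROOF. Fix a prior satisfying (2.2). The set where two means lie within $1/N$ of each other contributes $O(1)$ to the Bayes risk, because $R_N\le N\sum_j\Delta_j$. Its complement contributes $O(Q\log N)$. Apply Theorem 2(ii). □

For fixed $k$, this exceeds the order $M^{-2}N^{1/M}$ obtained by Gao et al. (2019) once $M^3/\log N\to\infty$. It shows that $Q=O(\log N)$ requires $M\ge(1-o(1))\log N/\log\log N$.

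The limit on the number of stages is imposed here on every sample path. A limit on the expected number is a different problem: at a fixed $\mu$, a bounded expected number of stages can suffice for the Lai–Robbins bound [Jin et al. (2021)]. Our lower bound also applies when the stage lengths are fixed in advance, but we do not claim that its constant is then attained.
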